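# The Benefit of Adaptivity in Adam Is One Power of the Gradient Norm

Claude

*Autonomous unpublished manuscript*

## Abstract

Shuffled Adam with learning rate $\eta_1/\sqrt k$ converges on $(L_0,L_1)$-smooth finite sums for every $\eta_1$ and every starting point, while SGD does not. We ask how fast the curvature may grow with the gradient norm $G$ before each method loses this property. For a positive, continuous, nondecreasing $\rho$, we prove that three statements are equivalent: SGD tolerates curvature $\rho(G)$; Adam tolerates curvature $(1+G)\rho(G)$; and $\liminf_{G\to\infty}\rho(G)/\sqrt{\log G}=0$. The thresholds are therefore $\sqrt{\log G}$ for SGD and $G\sqrt{\log G}$ for Adam. For the schedule $\eta_1k^{-p}$ with $0<p<1$, the square root becomes a $p$-th power. Above Adam's threshold we construct one convex function on which full-batch Adam diverges for every $\eta_1$ and all $\beta_1^2<\beta_2$, from an open set of starting points of infinite measure. Finally, some schedule makes Adam globally convergent exactly when the curvature bound satisfies Osgood's condition.

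## 1 Introduction

We study the finite sum
$$\min_{w\in\mathbb R^d} f(w)=\sum_{i=0}^{n-1}f_i(w),\tag{1}$$
where each $f_i$ is continuously differentiable and bounded below.

The paper *Provable Benefit of Adaptivity in Adam* (Anonymous; later version Wang et al., 2024a) compares Adam and SGD when the curvature is at most linear in the gradient norm. Its Theorem 1 brings Adam to a neighborhood of stationarity for every data order, and its statement restricts neither $\eta_1$ nor the starting point. Its Example 1 shows that gradient descent (GD) with the same schedule can diverge for every $\eta_1$. The paper ends by asking whether Adam also handles polynomial growth of higher degree.

Linear growth is one class on which the two methods differ, but it does not tell us how large the difference is. We ask:

*On exactly which curvature classes does that theorem hold for Adam, on which does it hold for SGD, and how are the two answers related?*

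Our contributions are the following.

- **An exact correspondence (Theorem 1).** Under polynomially decaying learning rates, Adam is globally convergent for curvature $(1+G)\rho(G)$ if and only if SGD is globally convergent for curvature $\rho(G)$. We determine all such $\rho$.
- **Convergence without tuning beyond linear growth (Theorem 2).** The known trajectory-wise rate $O(\log T/\sqrt T)$ extends to curvature $o(G\sqrt{\log G})$. At the critical growth it holds for small $\eta_1$, with a bound on $\eta_1$ that does not depend on the starting point.
- **Divergence of Adam on a convex function (Example 1).** The example has no gradient noise and persists under perturbation of the starting point. It shows that the original guarantee extends to no polynomial degree above one.
- **The limit over all schedules (Theorem 3).** This limit is Osgood's condition.

Section 2 reviews earlier work and Section 3 fixes the setting. Section 4 gives the results and the ideas behind them. The appendices contain complete proofs.

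## 2 Related works

**Convergence of shuffled Adam.** Adam is due to Kingma & Ba (2015). Shi et al. (2021) and Zhang et al. (2022; 2026) prove that shuffled RMSProp and Adam approach stationarity under bounded curvature when $\beta_2$ is large. Wang et al. (2024a) extend this to the $(L_0,L_1)$ condition of Zhang et al. (2020). We use their setting and their shifted iterate, which goes back to heavy-ball analyses (Ghadimi et al., 2015). We also approximate an epoch by evaluating all gradients at one point, as these works and Baek et al. (2025) do.

**Generalized smoothness.** Li et al. (2023a) introduce curvature bounds $\ell(G)$ and control the gradient through the function value. Tyurin (2024) analyzes GD through the integral of $1/\ell$. Both ideas are used here. Li et al. (2023b) and Jin et al. (2026) prove convergence of Adam for growth $G^a$ with $a<2$. Their hyperparameters are calibrated to the problem and to the horizon or target accuracy, so their results are consistent with our divergence example.

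**Convergence without tuning.** Yang et al. (2023) treat SGD with arbitrary $\eta_1$ under bounded curvature. Hübler et al. (2024) treat normalized SGD with momentum under linear growth, and Wang et al. (2024b) treat a form of Adam with scheduled hyperparameters in that class. We know of no such guarantee for Adam beyond linear growth, and of no earlier characterization of the admissible growth for either method.

| Work | Method | Curvature growth | Learning rate independent of the problem |
|---|---|---|---|
| Yang et al. (2023) | SGD | bounded | yes |
| Wang et al. (2024a) | Adam | $G$ | yes |
| Hübler et al. (2024) | normalized momentum SGD | $G$ | yes |
| Li et al. (2023b), Jin et al. (2026) | Adam | $G^a$, $a<2$ | no |
| This work | SGD | $o(\sqrt{\log G})$, sharp | yes |
| This work | Adam | $o(G\sqrt{\log G})$, sharp | yes |

Table 1: The last two rows use $\eta_k=\eta_1/\sqrt k$. Wang et al. (2024a) and this work use shuffling; the other rows use unbiased stochastic oracles.

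**Divergence.** The examples of Reddi et al. (2018) and Zhang et al. (2022) rely on disagreement between components. Toint (2023) gives a noiseless nonconvex example with a constant learning rate, by prescribing the gradients along one trajectory. Our Example 3 uses that standard technique. Karimireddy et al. (2019) show that sign descent can stall on a nonsmooth convex function. Our Example 1 makes Adam imitate sign descent, and adds a feedback mechanism that keeps it climbing while its steps shrink.

## 3 Preliminaries

**Notations.** Norms are Euclidean, and products, roots and quotients of vectors are coordinatewise. We write $t_+=\max\{t,0\}$ and set $0/0=0$. A *schedule* is a positive nonincreasing sequence $\eta_k\to0$ with $S_k:=\eta_1+\dots+\eta_k\to\infty$.

**The two methods.** Epoch $k$ consists of the steps $I_k=\{(k-1)n+1,\dots,kn\}$. The indices $(\tau_t)_{t\in I_k}$ form an arbitrary permutation of $\{0,\dots,n-1\}$. For $t\in I_k$ put $g_t=\nabla f_{\tau_t}(w_t)$. SGD sets $w_{t+1}=w_t-\eta_kg_t$. Adam starts from $m_0=v_0=0$ and sets
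$$m_t=\beta_1m_{t-1}+(1-\beta_1)g_t,\qquad v_t=\beta_2v_{t-1}+(1-\beta_2)g_t^2,$$
$$u_t=\frac{m_t}{\sqrt{v_t}+\varepsilon},\qquad w_{t+1}=w_t-\eta_ku_t,$$
where $\beta_1,\varepsilon\ge0$. Let $x_k=w_{(k-1)n+1}$ be the first point of epoch $k$, and let $N_k=\|\nabla f(x_k)\|$.

**Assumption 1 ($\ell$-smoothness).** For every $i$ and $w$,
$$\limsup_{y\to w}\frac{\|\nabla f_i(y)-\nabla f_i(w)\|}{\|y-w\|}\le\ell(\|\nabla f_i(w)\|).$$

For $C^2$ functions this reads $\|\nabla^2f_i\|\le\ell(\|\nabla f_i\|)$.

**Assumption 2 (Affine noise variance).** For every $w$, $\ \sum_i\|\nabla f_i(w)\|^2\le D_1\|\nabla f(w)\|^2+D_0$.

Throughout, $\rho:[0,\infty)\to(0,\infty)$ is continuous and nondecreasing. We consider two classes of problems (1) that satisfy both assumptions, with any $n$, $d$ and $D_0,D_1\ge0$:
$$\mathcal C_0(\rho):\ \ell(G)=\rho(G),\qquad\qquad\mathcal C_1(\rho):\ \ell(G)=(1+G)\rho(G).$$
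For constant $\rho$, these cover $L$-smoothness and $(L_0,L_1)$-smoothness respectively.

As in earlier analyses, Adam needs a large enough $\beta_2$. We require
$$\beta_1^2<\beta_2<1,\qquad 4\delta^2D_1\le1,\qquad\text{where }\ \delta=d^{1/4}\Big(n+\frac{2\beta_1}{1-\beta_1}\Big)\big(\beta_2^{1-n}-1\big).\tag{2}$$
Here $\delta\to0$ as $\beta_2\to1$, and $\delta=0$ when $n=1$. For SGD we set $\delta=0$. By Cauchy–Schwarz, every coordinate of $u_t$ has absolute value at most
$$U=\frac{1-\beta_1}{\sqrt{(1-\beta_2)(1-\beta_1^2/\beta_2)}}.$$

**Definition.** A method with a given schedule is *globally convergent* on a class if
$$\liminf_{k\to\infty}N_k\le2\delta\sqrt{D_0}\tag{3}$$
for every problem in the class, every starting point, every data order and, for Adam, all hyperparameters satisfying (2).

The right side of (3) is zero for SGD, for full-batch Adam, and when $D_0=0$. In the remaining case Adam is known to reach only a neighborhood in general (Shi et al., 2021).

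**Two integrals.** Put
$$\Phi_0(G)=\int_0^G\frac{ds}{\rho(s)},\qquad\Phi(G)=\int_0^G\frac{ds}{(1+s)\rho(s)}.$$
A map whose pointwise Lipschitz constant is at most $H$ along a segment is $H$-Lipschitz on that segment. Consequently,
$$\Phi_0(\|\nabla f_i\|)\text{ is 1-Lipschitz in }\mathcal C_0(\rho),\qquad\Phi(\|\nabla f_i\|)\text{ is 1-Lipschitz in }\mathcal C_1(\rho).\tag{4}$$
For $k\ge1$, monotonicity gives
$$\frac1{2\rho(e^k)}\le\Phi(e^k)-\Phi(e^{k-1})\le\frac1{\rho(e^{k-1})}.\tag{5}$$
We call $\rho$ *Osgood* if $\Phi(\infty)=\infty$, or equivalently if $\sum_k1/\rho(e^k)=\infty$. In that case we write $\Gamma=\Phi^{-1}$.

## 4 Main Result

### 4.1 Adam tolerates one more power of the gradient norm than SGD

**Theorem 1.** *Let $0<p<1$ and $\eta_k=\eta_1k^{-p}$. The following are equivalent.*

*(a) For every $\eta_1>0$, Adam is globally convergent on $\mathcal C_1(\rho)$.*

*(b) For every $\eta_1>0$, SGD is globally convergent on $\mathcal C_0(\rho)$.*

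*(c) $\displaystyle\liminf_{G\to\infty}\rho(G)/(\log G)^p=0$.*

*If (c) fails, then (a) and (b) already fail on convex problems with $n=1$, for open sets of starting points of infinite measure.*

Both methods are governed by the sequence
$$\omega_k=\eta_k\,\rho(e^k).$$
To state a rate, let $Q(N)=N^2/(N+\sqrt{D_0}+\varepsilon)$ for Adam and $Q(N)=N^2$ for SGD.

**Theorem 2.** *Run Adam on a problem in $\mathcal C_1(\rho)$ under (2), or SGD on a problem in $\mathcal C_0(\rho)$. There is $\kappa>0$, depending only on $n,d,D_1,\beta_1,\beta_2$, such that the following hold for every schedule, starting point and data order.*

*(i) If $\limsup_k\omega_k<\kappa$, then (3) holds. Moreover, for every $T$,*
$$\min_{k\le T}N_k\le2\delta\sqrt{D_0}\qquad\text{or}\qquad\min_{k\le T}Q(N_k)\le C_*\,\frac{1+\sum_{k\le T}\eta_k^2}{S_T},$$
*where $C_*$ depends on neither $T$ nor the data order.*

*(ii) If $\sup_kS_k/(k\eta_k)<\infty$ and $\liminf_k\omega_k=0$, then (3) holds.*

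**Theorem 3.** *Some schedule makes Adam globally convergent on $\mathcal C_1(\rho)$ if and only if*
$$\int_0^\infty\frac{dG}{(1+G)\rho(G)}=\infty.$$

**Remark 1 (The rate).** If $\eta_k=\eta_1/\sqrt k$ and $\rho(G)=o(\sqrt{\log G})$, Theorem 2(i) gives the rate $O(\log T/\sqrt T)$ for every $\eta_1$. The setting of Wang et al. (2024a) is the case of constant $\rho$. The constant $C_*$ pays for the initial unstable phase and may be very large.

**Remark 2 (Critical growth).** For $\rho(G)=L\log^p(e+G)$ and $\eta_k=\eta_1k^{-p}$, we have $\omega_k\to\eta_1L$. Small $\eta_1L$ gives convergence from every starting point. Large $\eta_1L$ allows divergence, by the examples in Section 4.3.

**Remark 3 (A lower limit suffices).** Condition (c) constrains $\rho$ only along a sequence of scales. An admissible $\rho$ may exceed any prescribed function at arbitrarily large $G$, provided it stays flat for long enough in between.

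### 4.2 Proof ideas

**Stage I: A common bound on gradient growth.** An Adam step has length $O(\eta_k)$, whereas an SGD step has length about $\eta_kG$. By (4), each method raises $\Phi(G)$ by at most $O(\eta_k)$ per epoch in its own class. Each also descends when $\eta_k\rho(G)$ is small. If $\omega_k$ is eventually small, (5) shows that the gradient eventually stays below $e^k$. Descent follows.

**Stage II: One good scale traps the trajectory.** Since $f$ is bounded below, a large gradient requires a large function value. Suppose $\omega_K$ is very small. The height gained during the first $K$ epochs is then too small to support a gradient of size $e^K$. Below that size, later epochs descend as long as the gradient stays away from the target in (3). Hence the values of $\rho$ above $e^K$ never matter.

**Stage III: Sustained ascent.** When each gradient is much larger than all earlier ones, Adam takes nearly a sign step. We let three coordinates take turns: the active one moves down while the other two move up. The loss rises, and the gradient grows enough for the sign behavior to continue. Small position errors would eventually break this cycle, because the steps tend to zero. We therefore attach to each of the three coordinates a second one, whose sign step corrects the error.

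### 4.3 Both methods diverge above their thresholds

All three examples have $n=1$, so $D_1=1$ and $D_0=\delta=0$.

**Example 1 (Adam).** *For each $\beta_1^2<\beta_2<1$ there is a finite $\kappa'(\beta_1,\beta_2)$ with the following property. For every Osgood $\rho$ there is a convex $f\in\mathcal C_1(\rho)$ on $\mathbb R^8$, depending only on $\rho$, with $\min f=0$. For any $\varepsilon\ge0$ and any schedule with $\eta_{k+1}/\eta_k\to1$ and $\liminf_k\omega_k>\kappa'$, Adam satisfies $f(w_k)\to\infty$ and $\|\nabla f(w_k)\|\to\infty$ from an open set of starting points of infinite measure.*

For instance, given $a>0$, take $\rho(G)=\min\{(1+G)^a,\log(e+G)\}$. This gives a single convex function with curvature at most $(1+G)^{1+a}$. It defeats Adam for all $p\in(0,1)$, all $\eta_1>0$, all $\beta_1^2<\beta_2<1$ and all $\varepsilon\ge0$.

**Example 2 (GD).** *For every Osgood $\rho$ there is a convex $f\in\mathcal C_0(\rho)$ on $\mathbb R$ with the following property. Under any schedule with $\liminf_k\omega_k>8$, GD satisfies $|f'(w_k)|\to\infty$ whenever $|w_1|$ is large enough.*

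**Example 3 (Every schedule fails).** *Suppose $\rho$ is not Osgood. For any schedule and any hyperparameters, there is $f\in\mathcal C_1(\rho)$ on $\mathbb R^2$ on which Adam, started at $0$, satisfies $\|\nabla f(w_k)\|\to\infty$.*

## 5 Conclusion

Under the schedules $\eta_1k^{-p}$, Adam and SGD obey the same criterion for global convergence once Adam's curvature bound is divided by $1+G$. For $p=1/2$, linear growth lies far above the threshold of SGD and only a factor $\sqrt{\log G}$ below that of Adam.

Several questions remain. We have not matched the constants $\kappa$ and $\kappa'$ at critical growth, and we do not know the least dimension for Example 1. Our convergence proof does not cover sampling with replacement.

## References

Anonymous. Provable benefit of adaptivity in Adam. Manuscript under double-blind review.

B. Baek, M. Song, C. Yun. Implicit bias of per-sample Adam on separable data: Departure from the full-batch regime. arXiv:2510.26303, 2025.

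E. Ghadimi, H. R. Feyzmahdavian, M. Johansson. Global convergence of the heavy-ball method for convex optimization. ECC, 2015.

F. Hübler, J. Yang, X. Li, N. He. Parameter-agnostic optimization under relaxed smoothness. AISTATS, 2024.

R. Jin, D. Cheng, L. Chen, J. Luo, H. Zhou, Y. Zhang. Adam under generalized smoothness with second-moment-type stochastic gradients. arXiv:2609.37787, 2026.

S. P. Karimireddy, Q. Rebjock, S. Stich, M. Jaggi. Error feedback fixes SignSGD and other gradient compression schemes. ICML, 2019.

D. P. Kingma, J. Ba. Adam: A method for stochastic optimization. ICLR, 2015.

H. Li, J. Qian, Y. Tian, A. Rakhlin, A. Jadbabaie. Convex and non-convex optimization under generalized smoothness. NeurIPS, 2023a.

H. Li, A. Rakhlin, A. Jadbabaie. Convergence of Adam under relaxed assumptions. NeurIPS, 2023b.

S. J. Reddi, S. Kale, S. Kumar. On the convergence of Adam and beyond. ICLR, 2018.

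N. Shi, D. Li, M. Hong, R. Sun. RMSProp converges with proper hyper-parameter. ICLR, 2021.

Ph. L. Toint. Divergence of the ADAM algorithm with fixed-stepsize: a (very) simple example. arXiv:2308.00720, 2023.

A. Tyurin. Toward a unified theory of gradient descent under generalized smoothness. arXiv:2412.11773, 2024.

B. Wang, Y. Zhang, H. Zhang, Q. Meng, R. Sun, Z.-M. Ma, T.-Y. Liu, Z.-Q. Luo, W. Chen. Provable adaptivity of Adam under non-uniform smoothness. KDD, 2024a. arXiv:2208.09900.

B. Wang, H. Zhang, Q. Meng, R. Sun, Z.-M. Ma, W. Chen. On the convergence of Adam under non-uniform smoothness: Separability from SGDM and beyond. arXiv:2403.15146, 2024b.

J. Yang, X. Li, I. Fatkhullin, N. He. Two sides of one coin: the limits of untuned SGD and the power of adaptive methods. NeurIPS, 2023.

J. Zhang, T. He, S. Sra, A. Jadbabaie. Why gradient clipping accelerates training: A theoretical justification for adaptivity. ICLR, 2020.

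Y. Zhang, C. Chen, N. Shi, R. Sun, Z.-Q. Luo. Adam can converge without any modification on update rules. NeurIPS, 2022.

Y. Zhang, B. Li, C. Chen, Z.-Q. Luo, R. Sun. Adam converges without any modification on update rules. arXiv:2603.02092, 2026.

## A Diverging Examples

### A.1 Proof of Example 1

**The function.** Write $w=(s,X_1,X_2,X_3,Y_1,Y_2,Y_3,r)$. Let $\zeta=10^{-3}$ and $\nu=1/1500$. For $j\in\{1,2,3\}$ and $c\in\{9,11\}$, define the linear forms
$$\xi_j=X_j+\zeta Y_j-\tfrac{1+2\zeta}3s,\qquad Z=2s-\sum_iX_i-10\zeta\sum_iY_i,$$
$$A_{j,c}=Z+c\,\xi_j,\qquad A_0=12r-s-\sum_i(X_i+Y_i).$$
Put $\psi(z)=\Gamma(\nu z_+)$ and $\psi_0(z)=\nu\rho(0)z_+$, and let
$$f(w)=2\sum_{j,c}\int_0^{A_{j,c}(w)}\psi(z)\,dz+\int_0^{A_0(w)}\psi_0(z)\,dz.$$
Then $f$ is convex, $C^1$ and nonnegative, and $f(0)=0$. We call the seven numbers $\psi(A_{j,c})$ and $\psi_0(A_0)$ the *weights*. The coefficients of $A_{j,c}$ are as follows, where $i\ne j$.

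| $s$ | $X_j$ | $X_i$ | $Y_j$ | $Y_i$ | $r$ |
|---|---|---|---|---|---|
| $2-c(1+2\zeta)/3\in[-1.7,-1]$ | $c-1$ | $-1$ | $(c-10)\zeta$ | $-10\zeta$ | $0$ |

**Smoothness.** The vector $w^\circ=(3,1,1,1,2,2,2,1)$ has norm $5$. It satisfies $\xi_j(w^\circ)=A_0(w^\circ)=0$ and $A_{j,c}(w^\circ)=2.94$. Hence, at every point,
$$G:=\|\nabla f\|\ge\tfrac15\langle\nabla f,w^\circ\rangle\ge\sum_{j,c}\psi(A_{j,c}).\tag{6}$$
We also have $\|\nabla A_{j,c}\|^2\le105$, $\|\nabla A_0\|^2=151$ and $\Gamma'=(1+\Gamma)\rho(\Gamma)$. The pointwise Lipschitz constant of $\nabla f$ is therefore at most
$$\nu(12\cdot105+151)(1+G)\rho(G)\le(1+G)\rho(G).$$
So $f\in\mathcal C_1(\rho)$.

**Constants.** Let $\chi=(1-\beta_1)/\sqrt{1-\beta_2}$ and $\lambda_k=\chi\eta_k$. Choose $\Lambda=\Lambda(\beta_1,\beta_2)\ge10^6$ so that the following holds for every $G>0$.

> **(S)** Suppose that in some coordinate $|g_k|\ge\zeta G$, all earlier gradients have absolute value at most $200G/\Lambda$, and $\varepsilon\le G/\Lambda$. Then in that coordinate both $u_k$ and $m_k/\sqrt{v_k}$ are within $\chi\zeta/100$ of $\chi\operatorname{sign}g_k$.

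Such a $\Lambda$ exists because $|m_{k-1}|$, $\sqrt{v_{k-1}}$ and $\varepsilon$ are all at most $200|g_k|/(\zeta\Lambda)$.

Set $\kappa'=\log\Lambda/(2\zeta\nu\chi)$. Fix $K\ge2$ such that $e^K\ge\varepsilon$ and, for all $k\ge K$, both $\omega_k\ge\kappa'$ and $\eta_k/\eta_{k+1}\le1+\zeta/100$. For $k\ge K$ and $G\ge e^k$,
$$\Phi(\Lambda G)-\Phi(G)\le\frac{\log\Lambda}{\rho(e^k)}\le2\zeta\nu\lambda_k.$$
Thus, for $k\ge K$,
$$\psi(z)\ge e^k\quad\Longrightarrow\quad\psi(z+2\zeta\lambda_k)\ge\Lambda\psi(z).\tag{7}$$

**The invariant.** For $k\ge K$, let $j(k)$ run through $1,2,3,1,2,3,\dots$, starting with $j(K)=1$. Let $\pi_i(k)\in\{0,1,2\}$ be the least $\pi\ge0$ with $j(k+\pi)=i$. Put $a=(2+\zeta)/3$ and
$$E_i(k)=\frac{\xi_i(w_k)}{\lambda_k}+a\,\pi_i(k),\qquad H_k=\max_{j,c}A_{j,c}(w_k),\qquad G_k=\psi(H_k).$$
The invariant at time $k$ has four parts.

1. $|E_i(k)|\le(3-\pi_i(k)/10)\zeta$ for each $i$.
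2. $\psi(H_k-2\zeta\lambda_k)\ge e^k$.
3. All weights at times before $k$, and also $\psi_0(A_0(w_k))$, are at most $G_k/\Lambda$.
4. Either $|E_{j(k)}(k)|\ge\zeta$, or $|m_{k-1}|\le1.01\chi\sqrt{v_{k-1}}$ in the coordinate $Y_{j(k)}$.

**Iteration.** Assume the invariant at time $k$, and write $j=j(k)$. We first determine the step.

By part 2 and (7), we have $\varepsilon\le e^k\le G_k/\Lambda$, and every form $A_{i,c}$ with value at most $H_k-2\zeta\lambda_k$ has weight at most $G_k/\Lambda$. By part 1, at $w_k$,
$$|A_{j,c}-Z|\le33\zeta\lambda_k,\qquad A_{i,c}\le Z-5\lambda_k\quad(i\ne j).\tag{8}$$
So one of the two forms $A_{j,c}$ has weight $G_k$, and the four forms with $i\ne j$ have weight at most $G_k/\Lambda$.

In each of the first seven coordinates, the leading form contributes at least $2\zeta G_k$ in absolute value to the gradient. Weights of size at most $G_k/\Lambda$ together contribute at most $121G_k/\Lambda\le\zeta G_k$. By part 3, the bound $121G_k/\Lambda$ also applies to all earlier gradients in these coordinates.

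The forms $A_{j,9}$ and $A_{j,11}$ have coefficients of equal sign except at $Y_j$. If $|E_j(k)|\ge\zeta$, their values differ by at least $2\zeta\lambda_k$. The smaller one then has weight at most $G_k/\Lambda$, and the larger one has $Y_j$-coefficient $\zeta\operatorname{sign}E_j(k)$.

By (S), the step $(w_{k+1}-w_k)/\lambda_k$ is therefore within $\zeta/100$, in each listed coordinate, of
$$s:\ +1,\qquad X_j:\ -1,\qquad X_i,Y_i\ (i\ne j):\ +1,\qquad Y_j:\ -\sigma.\tag{9}$$
Here $\sigma=\operatorname{sign}E_j(k)$ if $|E_j(k)|\ge\zeta$. Otherwise we define $\sigma$ as the $Y_j$-coordinate of $u_k/\chi$. In that case part 4, $\beta_1\le\sqrt{\beta_2}$ and Cauchy–Schwarz give, in this coordinate,
$$|m_k|\le\chi\sqrt{1-\beta_2}\,|g_k|+1.01\chi\sqrt{\beta_2v_{k-1}}\le1.5\chi\sqrt{v_k}.$$
So $|\sigma|\le1.5$ in both cases. We now verify the invariant at time $k+1$.

*Part 1.* The step (9) changes $\xi_i$ by $a\lambda_k$ for $i\ne j$, and $\xi_j$ by $(-2a-\zeta\sigma)\lambda_k$. The errors in (9) contribute at most $\zeta\lambda_k/50$. Since $|\xi_i(w_{k+1})|\le2\lambda_k$ for all $i$, replacing the unit $\lambda_k$ by $\lambda_{k+1}$ changes each $E_i$ by at most $\zeta/50$. Hence
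$$|E_i(k+1)-E_i(k)|\le\zeta/10\quad(i\ne j),\qquad|E_j(k+1)-E_j(k)+\zeta\sigma|\le\zeta/10.$$
For $i\ne j$, the allowed bound grows by $\zeta/10$, because $\pi_i$ drops by one. For $j$, both definitions of $\sigma$ give $|E_j(k)-\zeta\sigma|\le2.5\zeta$. So $|E_j(k+1)|\le2.8\zeta$, as required.

*Part 2.* By (9), $Z$ increases by at least $(1-36\zeta)\lambda_k$. Since part 1 holds at both times, so does (8). Therefore
$$H_{k+1}-H_k\ge(1-102\zeta)\lambda_k\ge2\zeta\lambda_{k+1}.$$
It follows that $\psi(H_{k+1}-2\zeta\lambda_{k+1})\ge G_k\ge\Lambda e^k\ge e^{k+1}$. By (7), also $G_{k+1}\ge\Lambda G_k$.

*Part 3.* All weights up to time $k$ are at most $G_k\le G_{k+1}/\Lambda$. The coordinate $r$ never increases, since $\partial_rf\ge0$. By (9), $s+\sum_i(X_i+Y_i)$ increases. So $A_0$ decreases, and its weight satisfies the bound too.

*Part 4.* At time $k$, statement (S) applied to the coordinate $Y_{j(k+1)}$. This gives the second alternative.

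Thus the invariant at time $K$ implies $G_k\to\infty$. Then $\|\nabla f(w_k)\|\to\infty$ by (6), and $f(w_k)\ge\int_0^{H_k}\psi\to\infty$.

**Initialization.** It remains to reach the invariant from zero moment buffers. Write $w=(w',r)$ with $w'\in\mathbb R^7$. Let $\mathbf 1\in\mathbb R^7$ be the all-ones vector, and let $H(w')=\max_{j,c}A_{j,c}(w')$. Note that
$$A_{j,c}(\mathbf 1)=-1-30\zeta+ca>4.$$
Put
$$\alpha_k=\eta_k\frac{1-\beta_1^k}{\sqrt{1-\beta_2^k}},\qquad\alpha=\alpha_{K-1},\qquad r_0=\frac{\min\{\alpha,\zeta\lambda_K\}}{100}.$$
Moving $w'$ by at most $2r_0$ changes $H$ by at most $\alpha$, and each $\xi_i$ by at most $\zeta\lambda_K/2$.

Choose $P_0\in\mathbb R^7$ with $(\xi_1,\xi_2,\xi_3)(P_0)=\lambda_K(2\zeta,-a,-2a)$. The points $P_t=P_0+t(w^\circ)'$ have the same values of $\xi$, and $H(P_t)\to\infty$ as $t\to\infty$. Let $W_t=\psi(H(P_t)-2\alpha)$ and
$$O_t=\Big\{w:\ \Big\|w'-P_t+\sum_{k<K}\alpha_k\mathbf 1\Big\|<r_0,\quad W_t<\psi_0(A_0(w))<2W_t\Big\}.$$
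This set is open. Integrating first in $r$ shows that its volume is a positive constant times $W_t$, which tends to infinity.

Since $\omega_k\ge\kappa'$ for $k\geq K$ and $\eta_k\to0$, the function $\rho$ is unbounded. Hence $\frac d{dz}\log(1+\psi)=\nu\rho(\psi)\to\infty$, and so
$$\psi(z-\alpha)/\psi(z)\to0\qquad(z\to\infty).\tag{10}$$

We claim that as $t\to\infty$, uniformly over $w_1\in O_t$,
$$w'_k=w'_1+\sum_{i<k}\alpha_i\mathbf 1+o(1)\qquad(1\le k\le K).$$
Suppose this holds up to some $k<K$, and let $t$ be large. For $i\le k$, the point $w_i'$ is within $2r_0$ of $P_t-(\alpha_i+\dots+\alpha_{K-1})\mathbf 1$. So $H(w'_i)\le H(P_t)-3\alpha$, and by (10) the six weights $\psi(A_{j,c})$ are $o(W_t)$.

Let $W\in(W_t,2W_t)$ be the initial value of the seventh weight. Adam's steps are bounded, so this weight is $W+O(1)$ up to time $K$. The first seven coordinates of $g_1,\dots,g_k$ are thus $-W(1+o(1))$. Step $k$ in these coordinates is then $\alpha_k\mathbf 1+o(1)$, which proves the claim.

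For large $t$, it follows that $\|w'_K-P_t\|\le2r_0$. The vector $(E_i(K))_i$ is then within $\zeta/2$ of $(2\zeta,0,0)$ in each entry, which gives parts 1 and 4. Also $H_K\ge H(P_t)-\alpha\to\infty$, and $G_K/W_t\to\infty$ by (10). This gives parts 2 and 3.

The union of the sets $O_t$ over all large $t$ is the required set of starting points. $\square$

### A.2 Proof of Example 2

Since $\Phi_0\ge\Phi$, the function $\Phi_0$ is unbounded. Let $f$ be even, with $f(0)=0$ and $f'=\Phi_0^{-1}$ on $[0,\infty)$. Then $f''=\rho(|f'|)$, so $f$ is convex and lies in $\mathcal C_0(\rho)$. Put $G_k=|f'(w_k)|$.

The hypothesis on $\omega_k$ makes $\rho$ unbounded, so $\Phi_0(G)=o(G)$. For large $|w_1|$ we therefore have $|w_1|\le\eta_1G_1/4$. We also have
$$\eta_{k+1}\,\rho(4^{k-1}G_1)\ge8\qquad\text{for all }k\ge1.$$
For large $k$ this follows from $G_1\ge e^2$ and $\omega_{k+1}\ge8$. For the finitely many other $k$ it follows from $\rho\to\infty$.

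Suppose that $|w_k|\le\eta_kG_k/4$ and $G_k\ge4^{k-1}G_1$. Then $|w_{k+1}|=\eta_kG_k-|w_k|\ge|w_k|+\eta_kG_k/2$. Integrating $f''$ gives
$$G_{k+1}\ge\tfrac12\rho(G_k)\eta_kG_k\ge4\eta_kG_k/\eta_{k+1}.$$
So $G_{k+1}\ge4G_k$ and $|w_{k+1}|\le\eta_kG_k\le\eta_{k+1}G_{k+1}/4$. By induction, $G_k\to\infty$. $\square$

### A.3 Proof of Example 3

Here $\Phi(\infty)<\infty$, so $\rho$ is unbounded. Let $\mathbf e=(1,1)/\sqrt2$. Let $\Theta$ be the diffeomorphism of $\mathbb R^2$ that rotates $y$ through the angle $\vartheta(\|y\|)$, where $\vartheta$ is smooth, equals $\pi$ near $0$, and vanishes on $[1/2,\infty)$.

The function $V(y)=\langle\mathbf e,\Theta(y)\rangle$ has no critical point. It equals $\langle\mathbf e,y\rangle$ for $\|y\|\ge1/2$, and $\nabla V(0)=-\mathbf e$. Fix $C$ with $\|\nabla V\|\ge1/C$ and $\|\nabla^2V\|\le C$ everywhere.

Let $r_k=(1-\beta_1)\eta_k/6$. Choose an increasing positive sequence $G_k\to\infty$ with
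$$G_k\ge\sqrt2\,\varepsilon,\qquad\rho(G_k/C)\ge C^2/r_k,\qquad\Phi(\infty)-\Phi(G_k)\le r_k.$$
Feed Adam the gradients $-G_k\mathbf e$, starting from $0$. In each coordinate, $|m_k|\ge(1-\beta_1)G_k/\sqrt2$ and $\sqrt{v_k}+\varepsilon\le\sqrt2G_k$. So the iterates have the form $t_k\mathbf e$ with $t_{k+1}-t_k\ge3r_k$, and $t_k\to\infty$.

The gap after the interval $[t_k-r_k,t_k+r_k]$ and before the next such interval has length at least $r_k$. Hence there is a nondecreasing 1-Lipschitz function $\varphi$ that vanishes far to the left and equals $\Phi(G_k)$ on the $k$-th interval. Let $F(t)=\int_{-\infty}^t\Phi^{-1}(\varphi(z))\,dz$, and define
$$f(w)=\begin{cases}F(t_k)+G_kr_k\,V\big((w-t_k\mathbf e)/r_k\big)&\text{if }\|w-t_k\mathbf e\|\le r_k\text{ for some }k,\\ F(\langle\mathbf e,w\rangle)&\text{otherwise.}\end{cases}$$
The two formulas agree when $r_k/2\le\|w-t_k\mathbf e\|\le r_k$.

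The second formula satisfies Assumption 1 because $\varphi$ is 1-Lipschitz. On the $k$-th disc,
$$\|\nabla f\|\ge G_k/C,\qquad\|\nabla^2f\|\le CG_k/r_k\le(G_k/C)\,\rho(G_k/C),$$
so the assumption holds there too. The minimum of $f$ over a disc is attained on its boundary, so $f\ge0$. Finally, $\nabla f(t_k\mathbf e)=-G_k\mathbf e$, so Adam follows the prescribed trajectory. $\square$

## B Proof of Theorem 2

We treat both methods together. Let $q=1$ for Adam on $\mathcal C_1(\rho)$, and $q=2$ for SGD on $\mathcal C_0(\rho)$. Put $M(w)=\max_i\|\nabla f_i(w)\|$ and $f_*=\sum_i\inf f_i$.

### B.1 Auxiliary lemmas

**Lemma 1 (Large gradients require large values).** *Let $\rho$ be Osgood and $s>0$. If $\Phi(M(w))\ge2s$, then $f(w)-f_*\ge s\,\Gamma(s)^q$.*

*Proof.* Choose $i$ attaining $M(w)$. By (4), $\|\nabla f_i\|\ge\Gamma(s)$ on the closed ball about $w$ of radius $r=s\Gamma(s)^{q-1}$. For $q=2$ this uses $\Phi_0(\Gamma(2s))-\Phi_0(\Gamma(s))\ge(1+\Gamma(s))s$.

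Let $0<\gamma<\Gamma(s)$, and minimize $f_i(y)+\gamma\|y-w\|$ over the ball. An interior minimizer would have $\|\nabla f_i\|\le\gamma$, so the minimizer lies on the boundary. Thus $f_i(w)-\inf f_i\ge\gamma r$. Now let $\gamma\uparrow\Gamma(s)$. $\square$

**Lemma 2 (Epoch estimates).** *There are positive constants $R,C,c,\kappa_0$, depending only on $n,d,D_1,\beta_1,\beta_2$, and a constant $L$, depending also on $\rho,D_0,\varepsilon$, with the following property. Every run admits points $z_k$, numbers $\mu_k\ge0$ and real numbers $\Delta_k$ such that:*

*(A) $\Phi(\mu_k)\le\Phi(M(x_1))+RS_k$ and $\Phi(\mu_k)\le\Phi(M(z_k))+2R\eta_k$.*

*(B) $f(z_{T+1})\le f(x_1)+C\eta_1M(x_1)+\sum_{k\le T}\Delta_k$ for all $T\geq 1$.*

*(C) $\Delta_k\le C\eta_k\mu_k^q$.*

*(D) If $\eta_k\rho(\mu_k)\le\kappa_0$ and $N_k\ge2\delta\sqrt{D_0}$, then $\Delta_k\le-c\,\eta_kQ(N_k)+L\eta_k^2$.*

*Proof for SGD.* Let $z_k=x_k$ and $\Delta_k=f(x_{k+1})-f(x_k)$, so that (B) is immediate. Let $\mu_k$ be the maximum of $M$ on the polygonal path of epoch $k$.

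A point $y$ on step $t\in I_k$ satisfies $\|y-w_t\|\le\eta_kM(w_t)$. If $M(y)\ge M(w_t)$, then (4) gives
$$\Phi(M(y))-\Phi(M(w_t))\le\frac{\Phi_0(M(y))-\Phi_0(M(w_t))}{1+M(w_t)}\le\eta_k.$$
This proves (A) with $R=n$. The path has length at most $n\eta_k\mu_k$, and $\|\nabla f\|\le n\mu_k$ on it. This proves (C).

Along the path, each $\nabla f_i$ differs from $\nabla f_i(x_k)$ by at most $h=n\eta_k\rho(\mu_k)\mu_k$. Integrating $\nabla f$ along the path, and using $N_k\le n\mu_k$, gives
$$\Delta_k\le\langle\nabla f(x_k),x_{k+1}-x_k\rangle+n^2\eta_k\mu_kh\le-\eta_kN_k^2+2n^3\eta_k^2\rho(\mu_k)\mu_k^2.$$
Choose $\kappa_0$ with $n\kappa_0\le1/2$ and $32n^3D_1\kappa_0\le1$. Under the hypothesis of (D), we have $h\le\mu_k/2$ and hence $\mu_k\le2M(x_k)$.

If $M(x_k)^2\le2D_0$, the last term above is at most $16n^3D_0\,\rho(\sqrt{8D_0})\,\eta_k^2$. Otherwise Assumption 2 gives $\mu_k^2\le8D_1N_k^2$, and the last term is at most $\eta_kN_k^2/2$. This proves (D). $\square$

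*Proof for Adam.* In this proof, $C$ denotes a constant that depends only on $n,d,\beta_1,\beta_2$ and may change from line to line. Put $u_0=0$ and
$$b=\frac{\beta_1}{1-\beta_1},\qquad R=(n+b)U\sqrt d,\qquad z_k=x_k-b\eta_ku_{(k-1)n}.$$
The closed ball $B_k$ of radius $R\eta_k$ about $x_k$ contains the iterates of epoch $k$, as well as $x_{k+1}$, $z_k$ and $z_{k+1}$. Let $\mu_k=\max_{B_k}M$. Then (A) follows from (4). Define
$$h_0=M(x_1),\qquad h_k=\max_i\max_{y\in B_k}\|\nabla f_i(y)-\nabla f_i(x_k)\|\quad(k\ge1).$$

**Step 1: The frozen run.** Fix $k$. Extend the data order to the epochs $j\le0$ by arbitrary permutations, and put $g_t=0$ for $t\le0$. For all $t\le kn$ define
$$\hat g_t=\nabla f_{\tau_t}(x_k),\qquad\hat m_t=(1-\beta_1)\sum_{s\le t}\beta_1^{t-s}\hat g_s,\qquad\hat v_t=(1-\beta_2)\sum_{s\le t}\beta_2^{t-s}\hat g_s^2,$$
and $\hat u_t=\hat m_t/(\sqrt{\hat v_t}+\varepsilon)$.

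For a coordinate $l$, let $\gamma_l=\partial_lf(x_k)$ and $\sigma_l^2=\frac1n\sum_i(\partial_lf_i(x_k))^2$. Then $|\gamma_l|\le n\sigma_l$ and $|\hat m_{t,l}|\le\sqrt n\,\sigma_l$. Coordinates with $\sigma_l=0$ contribute nothing to inner products with $\nabla f(x_k)$, and we omit them.

Number the occurrences of a given index backward from time $t$ by $j=0,1,\dots$. The age of the $j$-th occurrence lies between $jn-(n-1)$ and $jn+2(n-1)$. Also $\frac1n\le\frac{1-\beta_2}{1-\beta_2^n}\le\frac1n\beta_2^{1-n}$. So each index has total weight between $\frac1n\beta_2^{2(n-1)}$ and $\frac1n\beta_2^{2(1-n)}$ in $\hat v_t$. Therefore
$$\beta_2^{n-1}\sigma_l\le\sqrt{\hat v_{t,l}}\le\beta_2^{1-n}\sigma_l.\tag{11}$$

**Step 2: The frozen run descends.** For a sequence $(y_t)$ put
$$J(y)=\sum_{t\in I_k}y_t+b\,(y_{kn}-y_{(k-1)n}).$$
Since $\hat g_t=\hat m_t+b(\hat m_t-\hat m_{t-1})$, we have $J(\hat m)=\nabla f(x_k)$. The absolute values of the coefficients of $J$ sum to $n+2b$. With $\delta'=\sqrt n\,d^{-1/4}\delta$, (11) gives
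$$\Big|J(\hat u)_l-\frac{\gamma_l}{\sigma_l+\varepsilon}\Big|\le\frac{\delta'\sigma_l}{\sigma_l+\varepsilon},\qquad\text{and hence}\qquad\gamma_lJ(\hat u)_l\ge\frac{\gamma_l^2-\delta'^2\sigma_l^2}{2(\sigma_l+\varepsilon)}.$$
Let $\sigma^2=\sum_l\sigma_l^2$. Sum over $l$, using $\sigma_l\le\sigma$ and $\sum_l\sigma_l^2/(\sigma_l+\varepsilon)\le\sqrt d\,\sigma^2/(\sigma+\varepsilon)$. This gives
$$\langle\nabla f(x_k),J(\hat u)\rangle\ge a_k:=\frac{N_k^2-\delta^2n\sigma^2}{2(\sigma+\varepsilon)}.\tag{12}$$
Since $\sigma\le\mu_k$, we always have $a_k\ge-C\mu_k$.

Assumption 2 says that $n\sigma^2\le D_1N_k^2+D_0$. If $N_k\ge2\delta\sqrt{D_0}$, then (2) gives $\delta^2n\sigma^2\le N_k^2/2$. In that case
$$a_k\ge2c\,Q(N_k),\qquad c=\frac1{8(1+\sqrt{D_1})}.\tag{13}$$

**Step 3: The true run is close to the frozen run.** Put $\theta=\sqrt{\beta_2}>\beta_1$ and $E_k=\sum_{j=0}^k\theta^{k-j}h_j$. For $s\in I_j$ with $j\le k$, the triangle inequality gives
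$$\|g_s-\hat g_s\|\le2\sum_{i=\max\{j,0\}}^kh_i.$$
Let $(k-1)n\le t\le kn$. If $s\le t$ and $s\in I_j$, then $t-s\ge k-1-j$. Summing the geometric series, and using the triangle inequality in $\ell^2$ for the square roots, we get
$$|m_{t,l}-\hat m_{t,l}|,\ \ \big|\sqrt{v_{t,l}}-\sqrt{\hat v_{t,l}}\big|\ \le\ \sum_{s\le t}\theta^{t-s}\|g_s-\hat g_s\|\le CE_k.$$
We have the identity
$$(\sqrt{\hat v_t}+\varepsilon)(u_t-\hat u_t)=u_t(\sqrt{\hat v_t}-\sqrt{v_t})+m_t-\hat m_t.$$
Together with $|u_{t,l}|\le U$, $|\gamma_l|\le n\sigma_l$ and (11), it gives $|\gamma_l|\,|u_{t,l}-\hat u_{t,l}|\le CE_k$. By (12),
$$\langle\nabla f(x_k),J(u)\rangle\ge a_k-CE_k.$$

**Step 4: Summation.** By the definition of $z_k$,
$$z_{k+1}-z_k=-\eta_kJ(u)+b(\eta_k-\eta_{k+1})u_{kn}.$$
On $B_k$, the gradient of $f$ is within $nh_k\le nE_k$ of $\nabla f(x_k)$. Also $\|z_{k+1}-z_k\|\le2R\eta_k$. Hence
$$f(z_{k+1})-f(z_k)\le-\eta_ka_k+C\eta_kE_k+C(\eta_k-\eta_{k+1})N_k.$$
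Put $\Sigma_T=\eta_1h_0+\sum_{k=1}^T\eta_kh_k$. Since the schedule is nonincreasing, $\sum_{k\le T}\eta_kE_k\le\Sigma_T/(1-\theta)$. Summation by parts and $N_k-N_{k-1}\le nh_{k-1}$ give
$$\sum_{k\le T}(\eta_k-\eta_{k+1})N_k\le\eta_1N_1+\sum_{k=2}^T\eta_k(N_k-N_{k-1})\le n\Sigma_T.$$
Since $z_1=x_1$, this proves (B) with
$$\Delta_k=\eta_k(C_1h_k-a_k)$$
for a constant $C_1=C_1(n,d,\beta_1,\beta_2)$. Statement (C) follows from $h_k\le2\mu_k$ and $a_k\ge-C\mu_k$.

**Step 5: Small steps.** Let $P=1+\sqrt{D_0}+\sqrt{D_1}(\sqrt{D_0}+\varepsilon)$ and $L'=(1+2P)\rho(2P)$. Treating $G\le2P$ and $G>2P$ separately, we find that for $G\le\mu_k$,
$$(1+G)\rho(G)\le L'+4\rho(\mu_k)(G-P)_+.$$
Since $N\le Q(N)+\sqrt{D_0}+\varepsilon$, Assumption 2 gives $\|\nabla f_i\|\le P+h_k+\sqrt{D_1}Q(N_k)$ on $B_k$. If $\eta_k\rho(\mu_k)\le\kappa_0$, Assumption 1 therefore gives
$$h_k\le RL'\eta_k+4R\kappa_0\big(h_k+\sqrt{D_1}Q(N_k)\big).$$
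Choose $\kappa_0$ with $8R\kappa_0\le1$ and $8RC_1\sqrt{D_1}\,\kappa_0\le c$. Then $C_1h_k\le2C_1RL'\eta_k+cQ(N_k)$. Combined with (13), this proves (D). $\square$

### B.2 Proof of part (i)

Take $\kappa=\min\{\kappa_0,1/(4R)\}$. Since $\omega_k\le\kappa$ for large $k$, (5) gives
$$\Phi(e^k)\ge\frac{S_k}{2\kappa}-O(1)\ge2RS_k-O(1).$$
In particular, $\rho$ is Osgood. By (A), there is $K$, independent of the data order, such that $\mu_k\le e^k$ and $\eta_k\rho(\mu_k)\le\kappa_0$ for all $k>K$.

Suppose that $N_k\ge2\delta\sqrt{D_0}$ for $K<k\le T$. Use (A) and (C) on the first $K$ epochs, and (D) on the rest. Then (B) and $f\ge f_*$ give
$$c\,(S_T-S_K)\min_{K<k\le T}Q(N_k)\le C_K+L\sum_{k\le T}\eta_k^2,$$
where $C_K$ depends on neither $T$ nor the data order. This proves the rate when $S_T\ge2S_K$. Enlarging $C_*$ covers the finitely many other $T$.

The same argument works with any larger $K$. Since $\sum_{k\le T}\eta_k^2=o(S_T)$, statement (3) follows. $\square$

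### B.3 Proof of part (ii)

Choose $a$ with $S_k\le ak\eta_k$ for all $k$. By (5), for every $K$,
$$\Phi(e^K)\ge\frac K{2\rho(e^K)}\ge\frac{S_K}{2a\,\omega_K}.\tag{14}$$
Since $\liminf_K\omega_K=0$, the function $\rho$ is Osgood.

Suppose that (3) fails. Then there is $\gamma>2\delta\sqrt{D_0}$ with $N_k\ge\gamma$ for all large $k$. Put
$$F_1=f(x_1)-f_*+C\eta_1M(x_1),\qquad s=(R+C+1)S_K.$$
Choose $K$ far along a subsequence on which $\omega_K\to0$. By (14), we can arrange all of the following:

- $\omega_K\le\kappa_0$, $\ 3s\le\Phi(e^K)$ and $\Gamma(s)\ge1$.
- Each of $F_1$, $\Phi(M(x_1))$ and $2R\eta_1$ is less than $S_K$.
- $N_k\ge\gamma$ and $L\eta_k\le cQ(\gamma)/2$ for all $k>K$.

By (A), $\mu_k\le\Gamma(s)$ for $k\le K$. So (C) gives
$$F_1+\sum_{k\le K}\Delta_k<S_K+CS_K\Gamma(s)^q\le s\,\Gamma(s)^q.\tag{15}$$

We claim that $\Delta_k\le-\frac c2Q(\gamma)\eta_k$ for all $k>K$. Let $T\ge K$, and assume the claim for $K<k\le T$. Then (B) and (15) give $f(z_{T+1})-f_*<s\Gamma(s)^q$. By Lemma 1, $\Phi(M(z_{T+1}))<2s$. The second bound in (A) now gives
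$$\Phi(\mu_{T+1})\le3s\le\Phi(e^K).$$
Hence $\eta_{T+1}\rho(\mu_{T+1})\le\omega_K\le\kappa_0$. Since $Q$ is increasing, (D) proves the claim for $T+1$.

Because $S_T\to\infty$, the claim and (B) force $f(z_{T+1})\to-\infty$. This contradicts $f\ge f_*$. $\square$

## C Proofs of Theorems 1 and 3

**Proof of Theorem 1.** Assume (c). Taking $k=\lfloor\log G\rfloor$ and using the monotonicity of $\rho$ gives $\liminf_k\omega_k=0$ for every $\eta_1$. Also $S_k\le k\eta_k/(1-p)$. So Theorem 2(ii) gives (a) and (b).

Now assume that (c) fails, and put $\tilde\rho(G)=\min\{\rho(G),\log(e+G)\}$. This function is Osgood by (5), and $\mathcal C_j(\tilde\rho)\subseteq\mathcal C_j(\rho)$ for $j=0,1$. Since $p<1$, we have $\liminf_kk^{-p}\tilde\rho(e^k)>0$. For large $\eta_1$, Examples 1 and 2 therefore apply to $\tilde\rho$. They refute (a) and (b) on convex problems, from open sets of infinite measure. $\square$

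**Proof of Theorem 3.** If $\rho$ is not Osgood, Example 3 defeats every schedule.

If $\rho$ is Osgood, put $b_k=1/\rho(e^k)$ and $\eta_k=b_k/(b_1+\dots+b_k)$. This sequence is nonincreasing and tends to zero. Since $\sum_kb_k=\infty$, the Abel–Dini theorem gives $\sum_k\eta_k=\infty$, so it is a schedule. Finally, $\omega_k=1/(b_1+\dots+b_k)\to0$, and Theorem 2(i) applies. $\square$
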